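# Large Batch or Learned Critic: Limits of Minibatch Losses in Hidden-Subspace Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD GAN replaces the fixed kernel of a generative moment matching network by an adversarially learned one, and it trains with much smaller batches. We ask whether a better fixed loss could do the same. We study distributions on $\mathbb R^d$ that are standard Gaussian outside a random low-dimensional subspace, with data and generator at bounded $\chi^2$ divergence from the Gaussian. In this setting, *every* bounded loss of two minibatches of size $B$, with a critic of $m$ bits, acts as low-order moment matching until $B+m$ is comparable to $d$. Suppose that there is one hidden direction, the training feedback is noisy, and $\sqrt{kd}\le B+m\le d/2$. Then any optimizer needs $B^{-2}(cd/(B+m))^k$ steps to resolve a discrepancy that starts at the $k$-th moment, and for even $k$ this is tight up to a factor $B^2C^k$. We deduce two separations between adversarial and critic-free training. In the stronger one, the loss may use exact knowledge of the data distribution, and the optimizer observes the generator through the noisy loss. It needs $e^{cd}$ steps when $B+m\le cd$. An energy-kernel MMD GAN solves the same problem by stochastic gradient descent-ascent in polynomial time with batch size four.

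## 1 Introduction

An implicit generative model is trained by comparing its samples with real ones. GAN [5] learns a discriminator for this purpose. Generative moment matching network (GMMN) [2, 3] uses a fixed statistic instead, the maximum mean discrepancy (MMD) [4]. A Gaussian kernel compares moments of all orders, so in principle GMMN needs no adversary.

Li et al. [1] observed that GMMN nevertheless needs large batches. Their MMD GAN learns the kernel adversarially, and at batch size 64 it outperformed GMMN at batch size 1024. The properties they prove, continuity and compatibility with weak convergence, also hold for a fixed Gaussian kernel and so do not explain this gap. The same choice recurs in later work on Sinkhorn losses [6], drifting with frozen encoders [7] and adversarially learned Fréchet losses [8].

Known separations concern particular kernels [9, 10]. They leave open that another kernel, a transport cost or a pretrained encoder makes the adversary unnecessary. To settle this, a lower bound has to cover every function of two minibatches. We prove such a bound for distributions that are standard Gaussian outside a hidden subspace. Our contributions are as follows.

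- In Section 2.1, we show that every bounded minibatch loss is dominated by one explicit moment matching distance. For a subspace of fixed dimension, and data and generators at bounded $\chi^2$ divergence from the Gaussian, the $j$-th squared Hermite moment has weight at most $(C(\sqrt{jd}+B+m)/d)^j$. Batch size and critic size enter through their sum.
- In Section 2.2, we derive a lower bound on the number of noisy training steps, valid for any optimizer. We also show that its exponent is sharp for even moment orders.
- In Section 3, we prove that MMD GAN with a linear encoder and the energy kernel converges with batch size four, for one hidden direction and generators whose law is affine in the parameters. This gives two separations. The first is for separated Gaussian mixtures. In the second, the optimizer sees the generator only through the loss, and no encoder pretrained on the data helps, whatever its size.

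Section 4 discusses related works. All proofs are in Appendix A.

## 2 Minibatch Loss, Two-Sample Test and GMMN

A *minibatch loss* is a measurable function $\ell(X,Y)\in[-1,1]$ of $B$ real samples $X$ and $B$ generated samples $Y$. A *critic of $m$ bits* is a family of such losses $\ell_\phi$, indexed by $\phi\in\{0,1\}^m$. We write
$$L_\phi(P,Q)=\mathbb E_{X\sim P^{\otimes B},\,Y\sim Q^{\otimes B}}\,\ell_\phi(X,Y).$$
After rescaling, the case $m=0$ contains GMMN with any bounded kernel and minibatch optimal transport with any bounded cost. It also contains a bounded discriminator that is retrained to optimality on each batch. Randomized losses are covered by conditioning on their seed.

**Hidden subspaces:** Let $d\ge3$ and $1\le r<d$. We write $\gamma$ for the standard Gaussian measure in any dimension, and norms of functions are in $L^2(\gamma)$ unless indicated. Let $V$ have the uniform law $\sigma$ on $d\times r$ matrices with orthonormal columns. When $r=1$ we write $v$. For a probability density $A\in L^2(\gamma)$ on $\mathbb R^r$, define
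$$P_{V,A}(dx)=A(V^\top x)\,\gamma(dx).$$
This is the model of non-Gaussian component analysis [11]. The family $\{\ell_\phi\}$ is fixed before $V$ is drawn, but the choice of $\phi$ may depend on $V$ in any way.

We call a law $Q$, or its density, *$K$-diffuse* if $\|dQ/d\gamma\|^2\le e^K$. For example, any random vector of norm at most $R$, plus independent standard Gaussian noise, is $R^2$-diffuse. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1 Minibatch Loss as Moment Matching

Given densities $A_0,A_1$, write $\Delta=A_0-A_1=\sum_{j\ge1}\Delta_j$, where $\Delta_j$ is the Hermite component of degree $j$. The two laws have equal moments of all orders below $k$ exactly when $\Delta_1=\dots=\Delta_{k-1}=0$. For a sufficiently large absolute constant $C_*$, define
$$D_N(\Delta)^2=\sum_{j\ge1}w_j(N)\|\Delta_j\|^2,\qquad w_j(N)=\min_{0\le i\le j}\left(C_*\frac{\sqrt{(i+r)d}+N}{d}\right)^{i}.$$
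The weights $w_j(N)$ are nonincreasing in $j$. Let $M_\kappa$ denote the squared MMD of a kernel $\kappa$.

**Theorem 1.** *(a) Let $A_0,A_1$ be $K$-diffuse and let $N=2BK+m$. For every critic of $m$ bits,*
$$\mathbb E_V\sup_{\phi}\ \sup_{Q\ K\text{-diffuse}}\big|L_\phi(P_{V,A_0},Q)-L_\phi(P_{V,A_1},Q)\big|^2\le B^2D_N(\Delta)^2 .$$

*(b) Let $\kappa_\phi$, $\phi\in\{0,1\}^m$, be measurable positive definite kernels with separable feature spaces and $\kappa_\phi(x,x)\le1$. For all densities $A_0,A_1\in L^2(\gamma)$,*
$$\mathbb E_V\max_\phi M_{\kappa_\phi}(P_{V,A_0},P_{V,A_1})\le D_m(\Delta)^2 .$$

When $N$ is small compared with $d$, two targets with the same low moments therefore produce almost the same loss landscape. This can happen even when they are nearly disjoint. Some restriction on $Q$ is necessary in (a), because a generator that outputs $v$ itself hands the loss a perfect critic.

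The difficulty is that the batch carries information about $V$. A loss can estimate $V$ from some samples and test the others along that estimate. A direct change of measure pays a factor exponential in $N$ for this information. We show instead that, given $N$ nats of information, two independent posterior draws of $V$ have overlap $O(N/d+\sqrt{r/d})$.

### 2.2 Properties of Training with a Small Critic

**Definition 1.** A *$(B,m,G)$-scheme* consists of an optimizer and measurable vector-valued maps $F_{t,\phi}$, with Euclidean norm at most $G$, that are fixed before $V$ is drawn. At step $t$ the optimizer chooses $\phi\in\{0,1\}^m$ and a generator for each of the $B$ generated samples. Fresh batches $X,Y$ with independent entries are drawn. The optimizer receives
$$F_{t,\phi}(X,Y)+\xi_t,\qquad \xi_t\sim\mathcal N(0,I).$$
It may be randomized, has unlimited memory and computation, and is told $V$.

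Thus $G$ is the signal-to-noise ratio of one step, as in the noisy gradient model of [17]. The feedback may be a loss value, a gradient or any other vector field. We consider two problems, each with a hidden uniform bit $s\in\{0,1\}$.

- **Problem I (unknown data).** The data law is $P_{V,A_s}$, with $A_0,A_1$ both $K$-diffuse. The optimizer may use any $K$-diffuse generators. It also sees the generated batch and its latent variables.
- **Problem II (known data).** The data law is $\gamma$. The generator with parameter $\theta$ has law $P_{V,A_{\theta,s}}$, where all $A_{\theta,s}$ are $K$-diffuse and $A_{\theta,0}-A_{\theta,1}=\Delta$ for every $\theta$. The optimizer sees the real batch, but it observes the generated batch only through the feedback.

Problem I includes backpropagation with noisy gradients. Suppose that $\|\nabla_Y\ell\|\le G_0$, the generator Jacobian has norm at most $\Lambda$, and the gradient noise is $\mathcal N(0,\tau^2I)$. Take $F=(\Lambda/\tau)\nabla_Y\ell$, so that $G=\Lambda G_0/\tau$. The optimizer multiplies the feedback by $\tau/\Lambda$ times the transposed Jacobian and adds the missing noise itself.

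**Theorem 2.** *In either problem, let $\Pi_s$ be the joint law of $V$ and everything the optimizer sees in $T$ steps. With $N=2BK+m$, every $(B,m,G)$-scheme satisfies*
$$\mathrm{KL}(\Pi_0\|\Pi_1)\le e^{9G^2/2}\,T\,B^2D_N(\Delta)^2 .$$

**Theorem 3 (sharpness).** *Let $r=1$ and $K=\log2$, and let $k\ge2$ be even. There are $K$-diffuse densities $A_0,A_1$ whose moments first differ at order $k$ and which have the following property. Let $T^*$ be the least number of steps in which a $(B,m,1)$-scheme can identify $s$ in Problem I with probability $3/4$. If $\sqrt{kd}\le B+m\le d/2$, then*
$$\frac1{B^2}\left(\frac{c\,d}{B+m}\right)^k\le T^*\le\left(\frac{C\,d}{B+m}\right)^k .$$
*The lower bound holds for every $k\ge1$ and every $K$-diffuse pair with equal moments below order $k$.*

For even $k\ge\log d$, the factor $B^2$ is absorbed and $T^*=\Theta(d/(B+m))^k$. One sample in the batch and one bit in the critic then have the same value, up to a constant.

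The scheme behind the upper bound uses the optimizer's knowledge of $V$, so it only shows that Theorem 2 is tight. We next analyze a critic that has to find $V$ by itself.

## 3 MMD GAN with Batch Size Four

We use the encoder $f_a(x)=a^\top x$ with $\|a\|=1$, and the energy kernel [18]. The MMD GAN objective for data $P$ and generator law $Q_\theta$ is
$$M(\theta,a)=\mathbb E\Big[|a^\top(x-y)|+|a^\top(x'-y')|-|a^\top(x-x')|-|a^\top(y-y')|\Big],\tag{1}$$
where $x,x'\sim P$ and $y,y'\sim Q_\theta$ are independent. The encoder is not injective and there is no autoencoder term.

> **Algorithm 1: MMD GAN by simultaneous stochastic gradient descent-ascent**
>
> **input:** step sizes $\eta,\eta'$, number of steps $T$, initial parameter $\theta_0\in\Theta$.
>
> Draw $a_0$ uniformly from the unit sphere. For $t=0,\dots,T-1$:
> 1. Compute an unbiased estimate $g_t\perp a_t$ of the spherical gradient of $M$ in $a$, and an unbiased estimate $g_t'$ of its gradient along $\Theta$.
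> 2. Set $a_{t+1}=(a_t+\eta g_t)/\|a_t+\eta g_t\|$.
> 3. Set $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\eta'g'_t)$.
>
> **output:** $\bar\theta=T^{-1}\sum_{t<T}\theta_t$.

**Assumption 1.** We have $Q_\theta=P_{v,A_\theta}$, where $A_\theta$ is affine in $\theta$ on a compact convex set $\Theta$, and $P=Q_{\theta^*}$ for some $\theta^*\in\Theta$. Put $\mu(\theta)=\mathbb E_{Q_\theta}[v^\top y]-\mathbb E_P[v^\top x]$. A number $S\ge1$ bounds the diameter of $\Theta$, the Lipschitz constant of $\mu$, and the root second moment of $v^\top y$ under every $Q_\theta$. It also bounds the conditional root second moments of $\|g_t\|$ and $\|g'_t\|$. Finally, $|\mu(\theta_0)|\ge1/S$.

**Theorem 4.** *Under Assumption 1, for each $\varepsilon\in(0,1)$ there are step sizes and $T\le(dS/\varepsilon)^C$, depending only on $d,S,\varepsilon$, such that $\mathbb E\,M(\bar\theta,v)\le\varepsilon$.*

The initial error in the mean leads the critic to $v$. The critic stays there after that error is corrected, and so it exposes discrepancies of every order.

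### 3.1 Separation from Critic-Free Training

**Gaussian mixtures:** Let $t_i=6(i-k/2)$ for $0\le i\le k$, and define
$$P_s=\sum_{i\equiv s\ (\mathrm{mod}\ 2)}2^{1-k}\binom ki\,\mathcal N(t_iv,I),\qquad s\in\{0,1\}.$$
The modes of each mixture are at least 12 standard deviations apart, and the two mixtures share no mode.

**Theorem 5.** *Fix $\alpha\in(0,1)$. Let $d$ be sufficiently large, $k=\lfloor d^{\alpha/4}\rfloor$ and $K=9k^2$.*

*(a) Consider any $(B,m,G)$-scheme for Problem I with $B+m\le d^{1-\alpha}$, $G^2\le k$ and $T\le e^k$. The distribution it outputs has expected total variation distance at least $0.4$ from $P_s$.*

*(b) Algorithm 1 with generator $Q_\theta=\sum_i\theta_i\mathcal N(t_iv,I)$ reaches expected total variation error $\varepsilon$ in $(d/\varepsilon)^C$ steps. It uses $B=4$, noisy feedback with $G=1$, and a critic with $d$ real parameters.*

The generator in (b) contains $v$ as a frozen weight. The schemes in (a) may use the same generator.

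In Problem I, an encoder pretrained on the data depends on $v$, so its size counts toward $m$. The next example removes this qualification by putting $v$ in the generator alone.

**A generator with a hidden defect:** Let $1\le k\le d$ and $J=2k$. Partition $(0,\infty)$ into intervals $I_1,\dots,I_J$ of equal Gaussian mass, and put $\psi_j=\mathbf 1_{I_j}-\mathbf 1_{-I_j}$. For frozen weights $\theta^*\in[-\frac14,\frac14]^J$ and trainable weights $\theta\in[-\frac12,\frac12]^J$, define
$$A_\theta=1+\sum_{j=1}^J(\theta_j-\theta_j^*)\psi_j,\qquad Q_\theta=P_{v,A_\theta}.$$
This is the law of a flow that applies a monotone map to the $v$-coordinate of a Gaussian input. It equals the data law $\gamma$ exactly when $\theta=\theta^*$.

**Theorem 6.** *Put $\omega=C(\sqrt{kd}+B+m)/d$, for a sufficiently large absolute constant $C$. There are two values of $\theta^*$, giving generators $Q^{(0)}_\theta$ and $Q^{(1)}_\theta$, for which (a) and (b) hold.*

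*(a) For every critic of $m$ bits,*
$$\mathbb E_v\sup_{\phi,\theta}\big|L_\phi(\gamma,Q^{(0)}_\theta)-L_\phi(\gamma,Q^{(1)}_\theta)\big|^2\le B^2\omega^k .$$

*(b) Every $(B,m,G)$-scheme for Problem II with $T\le e^{-9G^2/2}B^{-2}\omega^{-k}$ outputs a parameter with expected total variation error at least $1/20$. In particular, there are absolute constants $c_1,c_2>0$ such that this holds for large $d$ whenever*
$$k=\lfloor c_1d\rfloor,\qquad B+m+G^2\le c_2d,\qquad T\le e^{c_2d}.$$

*(c) For every $v$ and $\theta^*$, Algorithm 1 reaches expected total variation error $\varepsilon$ in $(d/\varepsilon)^C$ steps. It uses $B=4$, noisy feedback with $G=1$, and a critic with $d$ real parameters.*

The data law here does not depend on $v$. The loss may therefore contain any representation of the data at no cost in $m$. The failure is not caused by nonconvexity, since every squared MMD is convex in $\theta$.

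Theorem 6 transfers to any data law $P$ with a density on $\mathbb R^d$. Brenier's theorem gives an almost everywhere invertible map $\Phi$ that sends $\gamma$ to $P$ [24]. Append $\Phi$ to the generator. Total variation is unchanged, and composing a loss with $\Phi$ gives another loss, so (a) and (b) still hold. Part (c) holds with the encoder $a^\top\Phi^{-1}(x)$, which is one adversarial linear head on frozen features.

## 4 Related Works

**Connection with Fixed-Kernel Separations:** Domingo-Enrich and Mroueh [9] construct pairs of distributions that a two-layer network separates, but that its associated fixed kernel separates only exponentially weakly. Yan and Zhang [10] show how the moment order detected by standard kernel tests depends on dimension and sample size. These are the closest results on MMD that we know. Theorem 1 applies to all bounded kernels and also to nonlinear functions of a whole batch. Theorems 5 and 6 separate training procedures as well as distances.

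**Difference from Statistical Query and Memory Bounds:** The hidden-direction construction and its Hermite correlation formula come from Diakonikolas, Kane and Stewart [11]. Queries on several samples were studied in [12, 13], and we use the standard device of replacing one sample at a time. Those works simulate a batch query by many adaptive single-sample queries. Such a simulation cannot give our bounds, because our problems are easy for adaptive queries. Dagan and Feldman [16] use moment matching to bound non-adaptive single-sample queries for halfspaces.

Memory bounds for non-Gaussian component analysis appear in [14, 15], and [15] also treats batches. There the planted law matches low Gaussian moments and the whole algorithm has limited memory. Here the optimizer is unrestricted, and the low moments may be far from Gaussian, so every batch can leak information about $V$. Lemmas 1 and 2 quantify this leak.

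**Other GAN Works:** The energy kernel was used for GANs in [18], and adversarial linear projections in [20]. Bińkowski et al. [19] point out that the target minimizes the MMD GAN loss for every fixed critic, a property on which our generator analysis relies. Tracking the critic through its correlation with a hidden direction follows analyses of online stochastic gradient descent such as [21].

## 5 Discussion

In hidden-subspace models, the large batches of GMMN cannot be avoided by choosing a better fixed loss. To see high-order moments, the loss needs on the order of $d$ nats of information about where to look. That information must be extracted again from each batch or stored in a critic. When the defect belongs to the generator, pretraining on real data cannot supply it.

The results have limits. The bounds on training time assume noisy feedback, and the optimizer in Problem II cannot inspect the generator's frozen weights $\theta^*$ or its activations. Theorem 4 assumes an affine generator family, and we have not optimized its polynomial. Our examples show that the critic must be fitted, but not that it must keep changing once it has found $v$. It remains open whether some natural generator requires a long sequence of different critics.

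## A Technical Proof

We use three standard facts.

**(F1) Concentration** [22, Chapter 5]. If $f(V)$ is $L$-Lipschitz in the Frobenius norm, then $\|f-\mathbb E_\sigma f\|_{L^p(\sigma)}\le CL\sqrt{p/d}$ for $p\ge1$. This follows from concentration on $SO(d)$ by taking the first $r$ columns.

**(F2) Hypercontractivity** [23, Chapter 5]. If $f=\sum_jf_j$ is a Hermite expansion, then $\|\sum_j3^{-j/2}f_j\|_{L^4(\gamma)}\le\|f\|$. In particular, $\|f\|_{L^4(\gamma)}\le3^{k/2}\|f\|$ for polynomials of degree at most $k$.

**(F3)** A coordinate of a uniform unit vector in $\mathbb R^d$ has density at most $\sqrt{d/(2\pi)}$. Its absolute value is thus at most $\delta/\sqrt d$ with probability at most $\delta$.

### A.1 Three Lemmas

**Lemma 1 (overlap).** *Let $\|d\pi/d\sigma\|^2_{L^2(\sigma)}\le e^n$. Let $V,V'$ be independent with law $\pi$, and put $\rho=\|V^\top V'\|_{\rm op}$. For $q\ge1$,*
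$$\|\rho\|_{L^q}\le C\,\frac{\sqrt{(q+r)d}+n}{d}.$$

*Proof.* Put $p=n+q$. By Cauchy–Schwarz, every $f$ satisfies
$$\|f\|_{L^q(\pi)}\le\|f\|_{L^p(\pi)}\le e^{n/(2p)}\|f\|_{L^{2p}(\sigma)}.$$
Apply this to $f-\mathbb E_\sigma f$ and use (F1). For nonnegative $L$-Lipschitz $f$ we get
$$\|f\|_{L^q(\pi)}\le\mathbb E_\sigma f+CL\sqrt{(n+q)/d}.\tag{2}$$

Define a seminorm on $\mathbb R^{d\times r}$ by $\Psi(U)=(\mathbb E_{V\sim\pi}\|V^\top U\|_{\rm op}^q)^{1/q}$. The map $V\mapsto\|V^\top U\|_{\rm op}$ is $\|U\|_F$-Lipschitz. Its $\sigma$-mean is at most $\sqrt{r/d}\,\|U\|_F$, because $\mathbb E_\sigma VV^\top=(r/d)I$. By (2),
$$\Psi(U)\le C\sqrt{(n+q+r)/d}\;\|U\|_F.$$
Since $\Psi$ is a seminorm, it is Lipschitz with constant $C\sqrt{(n+q+r)/d}$.

Next fix $V$ and let $U\sim\sigma$. Take a $1/4$-net of the unit sphere of $\mathbb R^r$ with at most $9^r$ points. Then $\|V^\top U\|_{\rm op}\le2\max|\langle Va,Ub\rangle|$, where $a,b$ range over the net. Each inner product is centered and 1-Lipschitz in $U$. By (F1), the $L^{q+r}$ norm of $\|V^\top U\|_{\rm op}$ is at most $2\cdot81^{r/(q+r)}C\sqrt{(q+r)/d}$. Jensen's inequality and Fubini's theorem give $\mathbb E_\sigma\Psi\le C\sqrt{(q+r)/d}$.

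A second application of (2), now to $\Psi$, yields
$$\|\rho\|_{L^q}=\|\Psi\|_{L^q(\pi)}\le C\sqrt{(q+r)/d}+C(n+q+r)/d.$$
This proves the claim when $q+r\le d$. Otherwise the claim follows from $\rho\le1$. ∎

**Lemma 2 (side information).** *Let $V\sim\sigma$. Suppose that, given $V$, a variable $W$ has density $p_V$ with respect to a fixed probability measure $\nu$, with $\|p_V\|_{L^2(\nu)}^2\le e^N$. If $F$ takes values in the unit ball of a separable Hilbert space, then*
$$\mathbb E\left\|\int F(W,x)\,\Delta(V^\top x)\,\gamma(dx)\right\|^2\le D_N(\Delta)^2.$$

*Proof.* Let $\pi_w$ be the law of $V$ given $W=w$, and put $n_w=\log\|d\pi_w/d\sigma\|_{L^2(\sigma)}^2\ge0$. Bayes' formula and Cauchy–Schwarz give
$$\mathbb E\,e^{n_W/2}=\int\Big(\int p_V(w)^2\sigma(dV)\Big)^{1/2}\nu(dw)\le e^{N/2}.$$
Hence $\Pr(n_W>N+2t)\le e^{-t}$, and $\|n_W\|_{L^i}\le N+2i$ for integers $i\ge1$.

Fix $w$, and define $\mathcal S:L^2(\gamma)\to L^2(\pi_w)$ by $(\mathcal Sf)(V)=\langle f,\Delta(V^\top\cdot)\rangle$. The operator $\mathcal S\mathcal S^*$ has kernel
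$$\Gamma(V,V')=\langle\Delta(V^\top\cdot),\Delta(V'^\top\cdot)\rangle.$$
Identify $\Delta_j$ isometrically with a symmetric tensor. Then $\Delta_j(V^\top\cdot)$ corresponds to $V^{\otimes j}\Delta_j$, so
$$|\Gamma(V,V')|=\Big|\sum_j\langle\Delta_j,(V^\top V')^{\otimes j}\Delta_j\rangle\Big|\le\sum_j\|\Delta_j\|^2\rho^j .$$
Apply $\mathcal S$ to each coordinate of $F(w,\cdot)$. The conditional expectation of the squared norm in the lemma is then at most
$$\|\mathcal S\|_{\rm op}^2\le\|\Gamma\|_{L^2(\pi_w\otimes\pi_w)}\le\sum_j\|\Delta_j\|^2\,\|\rho^j\|_{L^2(\pi_w\otimes\pi_w)}.$$

For $1\le i\le\min(j,d)$ we have $\|\rho^j\|_{L^2}\le\|\rho\|_{L^{2i}}^i$. By Lemma 1, the average of this quantity over $W$ is at most
$$\left(C\frac{\sqrt{(2i+r)d}+N+2i}{d}\right)^i\le\left(C_*\frac{\sqrt{(i+r)d}+N}{d}\right)^i.$$
For $i=0$ or $i>d$, the last expression is at least one, so it is again an upper bound. Minimizing over $i\le j$ completes the proof. ∎

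**Lemma 3 (a batch).** *Let $V\sim\sigma$, and let $H$ be any random variable, possibly dependent on $V$. Given $(V,H)$, suppose that $W$ has a density of squared $L^2(\nu)$ norm at most $e^{BK+m}$, for a fixed $\nu$. Suppose also that $(V,H)$ determines $K$-diffuse densities $A_{i,s}$ with $A_{i,0}-A_{i,1}=\Delta$ for $1\le i\le B$. For $F$ with values in the unit ball of a separable Hilbert space, put*
$$\mu_s=\int F(W,x_1,\dots,x_B)\prod_{i=1}^BP_{V,A_{i,s}}(dx_i).$$
*Then $\mathbb E\|\mu_0-\mu_1\|^2\le B^2D_N(\Delta)^2$, where $N=2BK+m$.*

*Proof.* Telescope the product of measures. This gives $\mu_0-\mu_1=\sum_i\mathbb E[Z_i\mid V,H,W]$, where
$$Z_i=\int F(W,x_1,\dots,x_B)\,\Delta(V^\top x_i)\,\gamma(dx_i).$$
The remaining samples $x_{-i}$ are drawn independently, from $P_{V,A_{l,1}}$ for $l<i$ and from $P_{V,A_{l,0}}$ for $l>i$.

Given $(V,H)$, the pair $(W,x_{-i})$ has a density of squared $L^2$ norm at most $e^N$ with respect to $\nu\otimes\gamma^{\otimes(B-1)}$. Its density given $V$ alone is a mixture of these densities, so it obeys the same bound. Lemma 2 gives $\mathbb E\|Z_i\|^2\le D_N(\Delta)^2$. The result follows from Jensen's inequality and the triangle inequality. ∎

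### A.2 Proof of Theorem 1

(a) The $K$-diffuse densities form a separable subset of $L^2(\gamma)$, on which $L_\phi$ is continuous. We can therefore choose $H=(\phi,Q)$ measurably in $V$ so that it comes arbitrarily close to the supremum. Let $W=(\phi,Y)$ with $Y\sim Q^{\otimes B}$. Let $\nu$ be the product of the uniform law on $\{0,1\}^m$ and $\gamma^{\otimes B}$. The conditional density of $W$ has squared norm at most $2^me^{BK}$. Apply Lemma 3 to $F(W,X)=\ell_\phi(X,Y)$, and then Jensen's inequality in $Y$.

(b) Let $W$ be a maximizing index $\phi$, and let $F(\phi,x)$ be the feature map of $\kappa_\phi$. Apply Lemma 2 with $N=m$. ∎

### A.3 Proof of Theorem 2

Let $\beta_0,\beta_1$ be laws on the ball of radius $G$, and put $e_u(z)=\exp(u^\top z-\|u\|^2/2)$. After adding standard Gaussian noise, $\beta_s$ has density $p_s=\int e_u\,\beta_s(du)$ with respect to $\gamma$. If $\bar u$ is the mean of $\beta_1$, Jensen's inequality gives $p_1(z)\ge\exp(\bar u^\top z-G^2/2)$. Hence $\|1/p_1\|\le e^{3G^2/2}$.

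The operator in (F2) maps $e_{\sqrt3u}$ to $e_u$. Therefore
$$\mathrm{KL}(p_0\|p_1)\le\int\frac{(p_0-p_1)^2}{p_1}d\gamma\le e^{3G^2/2}\|p_0-p_1\|_{L^4(\gamma)}^2\le e^{9G^2/2}\left\|\int\tilde e_u\,(\beta_0-\beta_1)(du)\right\|^2,\tag{3}$$
where $\tilde e_u=e^{-3G^2/2}e_{\sqrt3u}$ lies in the unit ball of $L^2(\gamma)$.

Now apply the chain rule to $\mathrm{KL}(\Pi_0\|\Pi_1)$. At step $t$, let $H$ be the history under $\Pi_0$, including the optimizer's current choices but none of the current samples. Let $W$ consist of $\phi$ and the batch that the optimizer sees. This batch is $Y$ in Problem I and $X$ in Problem II.

Given $(V,H)$, the visible batch and its latent variables have the same law for both values of $s$, so they contribute nothing. For the feedback, apply (3) with $\beta_s$ equal to the conditional law of $F_{t,\phi}(X,Y)$. Then apply Lemma 3 to the map $\tilde e_{F_{t,\phi}(X,Y)}$, with $x_1,\dots,x_B$ the batch that the optimizer does not see. The expected contribution of step $t$ is at most $e^{9G^2/2}B^2D_N(\Delta)^2$. Summing over $t$ proves the theorem. ∎

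### A.4 Proof of Theorem 3

**Lower bound.** Success probability $3/4$ requires $\mathrm{TV}(\Pi_0,\Pi_1)\ge1/2$, and hence $\mathrm{KL}\ge1/2$ by Pinsker's inequality. We also have
$$D_N(\Delta)^2\le w_k(N)\|\Delta\|^2\le4\big(C(B+m)/d\big)^k.$$
Theorem 2 gives the claim.

**The pair.** Let $h_k$ be the normalized Hermite polynomial of degree $k$. Let $f=h_k-p$, where $p$ has degree below $k$. Hölder's inequality and (F2) give
$$\|f\|^3\le\|f\|_{L^1(\gamma)}\|f\|_{L^4(\gamma)}^2\le3^k\|f\|_{L^1(\gamma)}\|f\|^2.$$
Since $\|f\|\ge1$, we get $\|f\|_{L^1(\gamma)}\ge3^{-k}$. By the Hahn–Banach theorem, there is a function $g$ with $|g|\le1$ that is orthogonal to all polynomials of degree below $k$ and has $\langle g,h_k\rangle\ge3^{-k}$. Set $A_0=1+g$ and $A_1=1-g$. Both have squared norm at most 2.

**A test along one direction.** Let $\Lambda=2\cdot9^k$, and let $\tilde h$ be $h_k$ clipped to $[-\Lambda,\Lambda]$. Then $|h_k-\tilde h|\le h_k^2/\Lambda$, so (F2) gives $\|h_k-\tilde h\|\le3^{-k}/2$.

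Let $u$ be a unit vector with $u^\top v=\rho$. Under the two hypotheses, the densities of $u^\top x$ with respect to $\gamma$ differ by $2\sum_{j\ge k}\rho^jg_j$. Since $k$ is even, this difference has norm at most $2\rho^k$, and its inner product with $h_k$ is at least $2\cdot3^{-k}\rho^k$. The loss $\ell=\tilde h(u^\top x_1)/\Lambda$ therefore satisfies
$$\mathbb E_0\ell-\mathbb E_1\ell\ge27^{-k}\rho^k/2.\tag{4}$$

**Upper bound when $m\ge B$.** Let $\phi$ store the signs of the first $m$ coordinates of $v$. Take $u=m^{-1/2}\sum_{i\le m}\mathrm{sign}(v_i)\mathbf e_i$, where the $\mathbf e_i$ are the coordinate vectors. By (F3) and Markov's inequality, with probability at least $0.9$, at least half of these coordinates have $|v_i|\ge1/(20\sqrt d)$. On this event, $\rho\ge\sqrt{m/d}/40$.

**Upper bound when $B>m$.** Use the $K$-diffuse generator $\mathcal N(\sqrt K\,v,I)$, and let $u$ be the normalized sum of the generated batch. It has the direction of $\sqrt{BK}\,v+z$ with $z\sim\gamma$. With probability at least $1/4$, we have $v^\top z\ge0$ and the component of $z$ orthogonal to $v$ has squared norm at most $2d$. Hence $\mathbb E\rho^k\ge\frac14(BK/(3d))^{k/2}$.

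In both cases, (4) shows that the two means of the feedback differ by at least $(c(B+m)/d)^{k/2}$, for a set of $v$ of probability at least $0.9$. The feedback has variance at most 2, and the optimizer knows both means. By Chebyshev's inequality, averaging $(Cd/(B+m))^k$ steps identifies $s$ with conditional probability at least $0.9$. ∎

### A.5 Proof of Theorem 4

**The critic landscape.** Let $\chi_\theta$ be the difference of the characteristic functions of $v^\top x$ under $Q_\theta$ and $P$, and let $\rho=a^\top v$. Use $|t|=\pi^{-1}\int(1-\cos\xi t)\xi^{-2}d\xi$ in (1), and substitute $\zeta=\rho\xi$. For $\rho\ne0$ this gives
$$M(\theta,a)=h_\theta(\rho):=\frac{|\rho|}{\pi}\int\frac{|\chi_\theta(\zeta)|^2}{\zeta^2}e^{-(\rho^{-2}-1)\zeta^2}d\zeta .$$
The integral is nondecreasing in $|\rho|$. Thus $\rho h_\theta'(\rho)\ge h_\theta(\rho)\ge0$ for every $\theta$ and $0<|\rho|<1$.

Suppose that $|\mu(\theta)|\ge1/(2S)$. Taylor's formula gives
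$$|\chi_\theta(\zeta)|\ge|\mu(\theta)\zeta|-S^2\zeta^2\ge|\zeta|/(4S)\qquad\text{for }|\zeta|\le1/(4S^3).$$
Restricting the integral to $|\zeta|\le|\rho|/(4S^3)$, we obtain
$$\rho h'_\theta(\rho)\ge\lambda\rho^2,\qquad\lambda=1/(110S^5).\tag{5}$$

**One critic step.** Put $\delta=\varepsilon/(160S)$ and $b=\delta^3/d$, and define
$$U(\rho)=\frac{1-\rho^2}{\rho^2+b},\qquad \rho_t=a_t^\top v,\qquad U_t=U(\rho_t).$$
The function $a\mapsto U(a^\top v/\|a\|)$ has Hessian norm at most $C/b^2$ on $\{\|a\|\ge1\}$. The segment from $a_t$ to $a_t+\eta g_t$ lies in this set because $g_t\perp a_t$. The inner product of its gradient with the spherical gradient of $M$ is
$$U'(\rho)h'_\theta(\rho)(1-\rho^2)=-\frac{2(1+b)\rho h_\theta'(\rho)}{\rho^2+b}\,U(\rho),$$
and it is zero at $|\rho|=1$. Whenever $\rho_t^2\ge b$, it follows that
$$\mathbb E[U_{t+1}\mid\text{past}]\le\Big(1-\eta\lambda\,\mathbf 1\{|\mu(\theta_t)|\ge1/(2S)\}\Big)U_t+C\eta^2S^2/b^2.\tag{6}$$

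**Parameters.** Set
$$T_0=\left\lceil\frac{\log(d/\delta^4)}{\eta\lambda}\right\rceil,\qquad\eta'=\frac{\delta}{2S^3T_0},\qquad T=\left\lceil\frac{S^5}{\delta^2}\right\rceil T_0.$$
For $\eta\le1$, the product $T\eta$ is bounded by a polynomial in $dS/\delta$. We can therefore take $\eta$ inverse polynomial so that the error terms in (6) sum to at most $\delta^2$ over $T$ steps. Then $T\le(dS/\varepsilon)^C$.

**The critic finds and keeps $v$.** By (F3), $\rho_0^2\ge\delta^2/d$ except with probability $\delta$. Condition on this event, so that $U_0\le d/\delta^2$.

Let $\tau$ be the first time with $\rho_t^2<b$. By (6), $\mathbb EU_{\tau\wedge T}\le2d/\delta^2$. Since $U_\tau\ge1/(4b)$, we get $\Pr(\tau\le T)\le8\delta$.

Let $\tau'$ be the first time with $|\mu(\theta_t)|<1/(2S)$. By that time $\theta$ must have traveled a distance of at least $1/(2S^2)$. Markov's inequality gives $\Pr(\tau'\le T_0)\le2S^3\eta'T_0=\delta$.

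The events $E_t=\{\tau>t,\ \tau'>\min(t,T_0)\}$ are decreasing, and $E_t$ is determined at time $t$. Multiply (6) by $\mathbf 1_{E_t}$ and iterate. For $T_0\le t\le T$,
$$\mathbb E[U_t\mathbf 1_{E_t}]\le e^{-\eta\lambda T_0}d/\delta^2+\delta^2\le2\delta^2.$$
Now use $1-\rho^2\le2U(\rho)$ and add the probabilities of the three exceptional events. Without conditioning, we obtain
$$\mathbb E\sqrt{1-\rho_t^2}\le12\delta\qquad(T_0\le t\le T).\tag{7}$$

**The generator.** For every $a$, the function $M(\cdot,a)$ is convex and vanishes at $\theta^*$. Whatever the critic does,
$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-2\eta'\,\mathbb EM(\theta_t,a_t)+\eta'^2S^2 .$$
Summing over $t$ gives
$$\frac1T\sum_{t<T}\mathbb EM(\theta_t,a_t)\le \frac{S^2}{2\eta'T}+\frac{\eta'S^2}2\le2\delta.$$

By (1), $M(\theta,\cdot)$ is even and $8S$-Lipschitz. Hence $M(\theta,v)\le M(\theta,a)+12S\sqrt{1-\rho^2}$. Convexity, (7) and $T_0/T\le\delta^2$ now give
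$$\mathbb EM(\bar\theta,v)\le2\delta+12S(\delta^2+12\delta)\le\varepsilon.\qquad∎$$

### A.6 Proof of Theorems 5 and 6

If $\mathrm{KL}(\Pi_0\|\Pi_1)\le1/50$, Pinsker's inequality lets us couple the two runs so that they agree with probability at least $0.9$. By the triangle inequality, the expected error is then at least $0.45$ times the distance between the two targets.

**Theorem 5(a).** The means have norm at most $3k$, so both mixtures are $9k^2$-diffuse. Their moments agree below order $k$, because $\sum_i(-1)^i\binom kip(i)=0$ for every polynomial $p$ of degree below $k$. The event that $v^\top x$ is within 3 of some $t_i$ with $i$ even shows that $\mathrm{TV}(P_0,P_1)\ge0.99$.

The $j$-th Hermite coefficient of $\mathcal N(t,1)$ is $t^j/\sqrt{j!}$, so $\|\Delta_j\|^2\le4(9ek^2/j)^j$. Also $N\le18k^2d^{1-\alpha}$. For $j\ge k$ it follows that
$$w_j(N)\|\Delta_j\|^2\le4\beta^j,\qquad\beta=C\big(k^{3/2}d^{-1/2}+k^3d^{-\alpha}\big),$$
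and $\beta\to0$ as $d\to\infty$. Theorem 2 gives $\mathrm{KL}\le8d^2e^{11k/2}\beta^k\to0$. For large $d$, the expected error is at least $0.45\cdot0.99>0.4$.

**Theorem 6(a) and (b).** Consider the polytope of vectors $z\in[-1,1]^J$ for which $\sum_jz_j\psi_j$ is orthogonal to all polynomials of degree below $k$. It is nonempty and is cut out of the cube by $k$ equations. Any vertex $z$ therefore has at least $J-k=k$ coordinates equal to $\pm1$.

Take $\theta^*=\pm z/4$. Then $\Delta$ does not depend on $\theta$, has norm at most $1/2$, and has no Hermite components below degree $k$. All the densities are $(\log2)$-diffuse. With a large enough constant in $\omega$, we have $D_N(\Delta)^2\le\omega^k/50$.

Part (a) follows from Lemma 3 as in Section A.2. Here $H=(\phi,\theta)$ is a near maximizer and $W=(\phi,X)$.

For (b), Theorem 2 gives $\mathrm{KL}\le1/50$. The error of a parameter $\theta$ is
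$$\mathrm{TV}(Q_\theta,\gamma)=\|\theta-\theta^*\|_1/(2J).$$
In this metric the two values of $\theta^*$ are at least $1/8$ apart, so the expected error is at least $0.45/8>1/20$. For the last assertion, choose $c_1$ and then $c_2$ small enough that $\omega\le1/e$ and $e^{k-9c_2d/2}/d^2\ge e^{c_2d}$ for large $d$.

**Theorems 5(b) and 6(c).** For the mixture, let $\Theta$ be the simplex and start with all mass at $t_k$, so that $\mu(\theta_0)=3k$. For the flow, start at $\theta_0=(\frac12,\dots,\frac12)$, so that $\mu(\theta_0)\ge\frac14\sqrt{2/\pi}$.

*Gradients from a batch of four.* Let $g_t$ be the tangential gradient of the expression inside (1). Put
$$w(\hat y)=2|a^\top(\hat y-x)|-2|a^\top(\hat y-y)|,$$
and draw two more generated samples $y^\pm\sim Q_{\theta^\pm}$. Since $Q_\theta$ is affine in $\theta$, the difference $w(y^+)-w(y^-)$ is unbiased for the derivative of $M$ in the direction $\theta^+-\theta^-$.

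Choose a coordinate $j$ uniformly. For the flow take $\theta^\pm=\pm\mathbf e_j/2$. For the mixture take $\theta^+=\mathbf e_j$ and $\theta^-=\mathbf e_0$. Let $g_t'$ be $(w(y^+)-w(y^-))\mathbf e_j$ times the number of coordinates. In the mixture case, its mean differs from the gradient along $\Theta$ by a multiple of the all-ones vector. This does not affect the projected step or the proof of Theorem 4.

*Noisy feedback.* The vector $(g_t,\,w(y^+)-w(y^-))$ has Gaussian tails at a scale polynomial in $d$. Clip it at radius $\Lambda$ and divide by $\Lambda$ to obtain feedback with $G=1$. The optimizer multiplies the noisy feedback by $\Lambda$ and projects its first part orthogonally to $a_t$.

Without clipping, Assumption 1 holds with $S$ polynomial in $d$ and $\Lambda$, so the number of steps is polynomial in $d\Lambda/\varepsilon$. Take $\Lambda=(d/\varepsilon)^C$. The Gaussian tails then imply that the clipped and unclipped runs agree except with probability $\varepsilon/2$.

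*Total variation.* Let $u$ be the difference of the distribution functions of $v^\top x$ under $Q_\theta$ and $P$. It is 1-Lipschitz, so
$$M(\theta,v)=2\int u(t)^2\,dt\ge\|u\|_\infty^3.$$
For the flow, evaluating the two laws on $I_j$ gives $|\theta_j-\theta_j^*|/(2J)\le2\|u\|_\infty$. For the mixture, each component puts mass at least $0.99$ on its own interval $(t_i-3,t_i+3)$. Summing over these disjoint intervals gives $0.98\|\theta-\theta^*\|_1\le2(k+1)\|u\|_\infty$. In both cases,
$$\mathrm{TV}(Q_\theta,P)\le4k\,M(\theta,v)^{1/3}.$$
Apply Theorem 4 with accuracy $(\varepsilon/(8k))^3$, and then Jensen's inequality. Together with the clipping event, the expected total variation error is at most $\varepsilon$. ∎
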